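\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{Sharp Lower Bounds on Fitting Separated Data by Deep Neural Networks with General Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many binary labels a deep network with $P$ parameters can fit on a worst-case set of $N$ points in the unit ball at mutual distance at least $\delta$. For every piecewise polynomial activation function, we show that the answer is less than $\lceil N/2\rceil+(1+\epsilon)P$ once $\delta$ is exponentially small in $P+\log N$. In particular, interpolation needs $(1-\epsilon)\lfloor N/2\rfloor$ parameters when $\delta<e^{-cN}$. The earlier bound of Siegel was $N/6$, and it required $\delta<e^{-cN^2}$ unless the activation function was piecewise linear. Both the constant $1/2$ and the order of the exponent are optimal for every continuous piecewise polynomial which is not a polynomial. We also prove the lower bound for the sigmoid, $\tanh$, softplus, SiLU and GELU. For these it holds when $\delta<e^{-cN\log N}$ if the weights are at most $\exp(N^{O(1)})$, and when $\delta<e^{-cN^3}$ if the weights are arbitrary.
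\end{abstract}

\section{Introduction}
One basic measure of the expressive power of a neural network is the amount of data it can fit \cite{baum,yun,park,vardi}. Very deep networks can fit far more labels than they have parameters, provided that the datapoints are well separated. In this work we determine how close together the datapoints must be for this advantage to disappear, and how many labels can still be fitted once it has. Our focus is on activation functions other than the ReLU.

We first fix notation. Given an activation function $\sigma:\R\to\R$ and a vector of widths $\W=(w_1,\dots,w_L)$, let $\Upsilon^{\W}(\R^d)$ consist of the functions
\begin{equation}
 f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\end{equation}
where $A_\ell:\R^{w_\ell}\to\R^{w_{\ell+1}}$ is affine, $w_0=d$, $w_{L+1}=1$, and $\sigma$ acts on each coordinate. Such a network has depth $L$ and $P(\W)=\sum_{\ell=0}^L(w_\ell+1)w_{\ell+1}$ parameters. A \emph{$\delta$-separated dataset} of size $N$ consists of points $x_1,\dots,x_N\in\R^d$ and labels $y_1,\dots,y_N\in\{\pm1\}$ with
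\begin{equation}\label{separated}
 |x_i|\le1,\qquad |x_i-x_j|\ge\delta\quad(i\ne j).
\end{equation}
Throughout, $N\ge2$ and $0<\delta\le1$. We say that $f$ \emph{fits} the label $y_i$ if $\sign f(x_i)=y_i$, where $\sign 0=1$, and that it fits $y_i$ \emph{with margin} if $y_if(x_i)\ge1$. Exact interpolation implies both. A class of functions \emph{shatters} a set of points if every choice of labels is fitted by one of its members.

Sontag \cite{sontag97} showed that, for a large class of analytic activation functions, shattering all sets of $N$ distinct points takes at least $(N-1)/2$ parameters, and he proved a slightly weaker statement in the piecewise analytic case. His theorem does not bound the separation of the offending set. For separated data the situation is quite different. Park, Lee, Yun and Shin \cite{park} proved that $O(N^{2/3}+\log(1/\delta))$ parameters suffice for ReLU and sigmoidal networks. Vardi, Yehudai and Shamir \cite{vardi} obtained $O(\sqrt{N\log N})$ for ReLU networks when $1/\delta$ is polynomial in $N$.

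The work closest to ours is that of Siegel \cite{siegel}, who made Sontag's theorem quantitative for piecewise polynomial $\sigma$. He proved that an architecture which shatters every set satisfying \eqref{separated} has $P(\W)\ge N/6$ if $\delta<e^{-cN^2}$, and that $\delta<e^{-cN}$ is enough when $\sigma$ is piecewise linear. Yang and Yang \cite{yang} have since given upper and lower bounds in terms of width and depth, for ReLU networks. This leaves several questions open. Can pieces of higher degree really exploit the range $e^{-cN^2}<\delta<e^{-cN}$? What happens for the smooth activation functions used in practice? And can a small network, which must get some label wrong, still get most of them right?

To state our answers we need three classes of activation functions.
\begin{itemize}
\item We call $\sigma$ \emph{piecewise polynomial} with $q$ pieces and degree $r\ge1$ if $\R$ is partitioned into $q$ intervals, possibly single points, on each of which $\sigma$ is a polynomial of degree at most $r$. Continuity is not assumed.
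\item We call $\sigma$ \emph{regular} if it is continuous and there are a constant $A\ge1$ and affine functions $\lambda_\pm$, its asymptotes, with the following properties. Away from finitely many points, $\sigma$ is smooth and $|\sigma^{(k)}|\le A^kk!$ for all $k\ge1$. Moreover, $|\sigma(t)-\lambda_\pm(t)|\le Ae^{-|t|/A}$ for $\pm t\ge0$.
\item We call $\sigma$ \emph{Pfaffian} if there are analytic functions $\phi_1,\dots,\phi_s=\sigma$ on $\R$ such that each $\phi_k'$ is a polynomial in $t,\phi_1,\dots,\phi_k$.
\end{itemize}
The sigmoid, $\tanh$, softplus, SiLU and GELU are Pfaffian. They are also regular, by Cauchy's estimates, since their derivatives are bounded and analytic in a strip around $\R$. The ELU is regular as well. In all of these examples the two asymptotes are different.

A constant function already fits half of the labels. Our main result says that, on a suitable dataset, each parameter gains essentially at most one further label.

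\begin{theorem}\label{main}
Let $P\ge2$ be an integer, $0<\epsilon\le1$ and $R\ge3$, and put
\begin{equation}
 H=\begin{cases}
 P\log(2qr)&\text{if $\sigma$ is piecewise polynomial with $q$ pieces and degree $r$},\\
 P\log(P\log R)&\text{if $\sigma$ is regular},\\
 P^3&\text{if $\sigma$ is Pfaffian}.
 \end{cases}
\end{equation}
There is a constant $c$, absolute in the first case and depending only on $\sigma$ in the others, for which the following holds. If
\begin{equation}\label{delta-condition}
 \log(1/\delta)\ge\frac c\epsilon\,(H+\log N),
\end{equation}
then there is a $\delta$-separated dataset of size $N$ on which \textbf{every} network with at most $P$ parameters, of any depth and widths, fits fewer than
\begin{equation}\label{label-bound}
 \lceil N/2\rceil+(1+\epsilon)P
\end{equation}
labels. In the second case, and only there, the parameters are required to lie in $[-R,R]$ and we count the labels fitted with margin.

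If only networks of depth at most $L$ are considered, then $H$ may be replaced by $L\log(qP)+L^2\log r$ in the first case and by $L^2\log(P\log R)$ in the second.
\end{theorem}

The dataset is drawn at random, and it has the stated property with probability at least $1-\delta^{\epsilon P/2}$. Note that $N$ may be exponentially large in $P$, in which case no network does noticeably better than guessing. Asking for all labels to be fitted gives the following strengthening of Theorem 1 in \cite{siegel}.

\begin{corollary}\label{cor}
Let $0<\epsilon\le1$ and $a\ge1$. There is a constant $c$ depending only on $\sigma$ such that
\begin{equation}
 P(\W)>\frac{\lfloor N/2\rfloor}{1+\epsilon}
\end{equation}
in each of the following situations.
\begin{enumerate}
\item[(i)] $\sigma$ is piecewise polynomial, $\delta<e^{-cN/\epsilon}$, and $\Upsilon^{\W}(\R^d)$ shatters every set of $N$ points satisfying \eqref{separated}.
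\item[(ii)] $\sigma$ is regular, $\delta<e^{-ca(N\log N)/\epsilon}$, and every $\delta$-separated dataset of size $N$ is fitted with margin by some $f\in\Upsilon^{\W}(\R^d)$ whose parameters are bounded by $\exp(N^a)$.
\item[(iii)] $\sigma$ is Pfaffian, $\delta<e^{-cN^3/\epsilon}$, and $\Upsilon^{\W}(\R^d)$ shatters every set of $N$ points satisfying \eqref{separated}.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $P=P(\W)\le N$. Then \eqref{delta-condition} holds, with $R=\exp(N^a)$, if $c$ is large enough. All labels of the dataset in Theorem \ref{main} can be fitted, so $N<\lceil N/2\rceil+(1+\epsilon)P$.
\end{proof}

Taking $\epsilon=1/N$ in (i) gives the full bound $P(\W)\ge\lfloor N/2\rfloor$ at the separation $e^{-cN^2}$ used in \cite{siegel}. For networks of bounded depth, the last part of Theorem \ref{main} shows that polynomially small separation already suffices in (i) and (ii), for fixed $\epsilon$ and $a$.

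Our second result gives matching constructions. Its last part concerns the regular activation function
\begin{equation}\label{sigma-star}
 \sigma_*(t)=\frac1{1+e^{-t}}+\frac{\cos t}{\cosh t},
\end{equation}
which is modeled on Sontag's example of a sigmoid with small oscillations \cite{sontag92}.

\begin{theorem}\label{upper}
Suppose that $\sigma$ is either a continuous piecewise polynomial which is not a polynomial, or a regular function with two different asymptotes. There is a constant $C$ depending only on $\sigma$ and $d$ such that the following hold for every $\delta$-separated dataset of size $N$, with architectures that do not depend on the dataset.
\begin{enumerate}
\item[(a)] For each integer $1\le K\le N/2$, a network with at most $K+CK^{6/7}$ parameters, bounded by $(N/\delta)^C$, fits at least $\lceil N/2\rceil+K$ labels with margin.
\item[(b)] A network with at most $C(\sqrt{N\log N}+\log(1/\delta))$ parameters, bounded by $\exp(C(N+\log(1/\delta))^2)$, fits all labels with margin.
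\item[(c)] If $\sigma=\sigma_*$ and $R\ge\max(\exp(N^C),\delta^{-C})$, then a network with at most
\[
 C\left(\sqrt{N\log N}+\frac{\log(1/\delta)}{\log\log R}\right)
\]
parameters, bounded by $R$, fits all labels with margin.
\end{enumerate}
\end{theorem}

Part (a) shows that the coefficient $1$ of $P$ in \eqref{label-bound} and the constant $1/2$ in Corollary \ref{cor} are optimal. For example, let $\sigma$ be a continuous piecewise polynomial which is not a polynomial, and let $P\to\infty$ with $P\le N/2$ and $P+\log N=o(\log(1/\delta))$. Then the number of labels which $P$ parameters can fit on the worst dataset is
\begin{equation}
 N/2+(1+o(1))P.
\end{equation}
By part (b), $o(N)$ parameters suffice when $\delta=e^{-o(N)}$. Hence the exponent in Corollary \ref{cor}(i) has the optimal order, and for $a\ge3$ the exponent in (ii) is optimal up to the factor $\log N$. By part (c), this factor cannot be removed for the class of regular functions when $a$ is large, and neither can the bound on the weights. We do not know whether either is needed for the sigmoid itself, and we do not claim that the exponent $N^3$ in (iii) is optimal.

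Section \ref{lower-section} contains the proof of Theorem \ref{main}, and Section \ref{upper-section} contains the proof of Theorem \ref{upper}. The letter $C$ denotes constants which may change from line to line.

\section{Proof of the Main Result}\label{lower-section}
All datapoints will lie on the first coordinate axis, so we regard the network with parameter vector $\theta$ as a function $f_\theta$ of one real variable. As in \cite{sontag97,siegel}, the data consist of nearby pairs with opposite labels. Say that $f$ \emph{splits} $x$ if $\sign f(x)\ne\sign f(x+\delta)$. The argument in \cite{siegel} counts sign patterns on a fine grid. We instead bound the volume of the set of $K$-tuples which a single network can split, by showing that these tuples lie close to a set of dimension at most $P$ and of controlled complexity.

For $P<K$, call a set $Z\subset\R^K$ \emph{$(P,B)$-thin} if
\begin{itemize}
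\item its projection onto any $P+1$ coordinates has Lebesgue measure zero, and
\item its intersection with any affine subspace obtained by fixing some of the coordinates (possibly none) has at most $B$ connected components.
\end{itemize}
Our first lemma is a form of Vitushkin's bound on covering numbers in terms of slices (see \cite{yomdin}). We prove it because the dependence on $K$ matters here.

\begin{lemma}\label{volume-lemma}
If $Z\subset\R^K$ is $(P,B)$-thin, then the set of $x\in[0,1]^K$ for which $x+[0,\delta]^K$ meets $Z$ has outer measure at most $22^KB\,\delta^{K-P}$.
\end{lemma}
\begin{proof}
Tile $\R^K$ by closed cubes with vertices in $v+\delta\mathbb Z^K$. By the first property of thin sets, we can choose $v$ so that $Z$ misses every face on which more than $P$ coordinates are fixed. Indeed, almost every $v$ will do.

Consider a cube which meets $Z\cap[0,2]^K$. Among its faces which meet $Z$, the cube itself included, choose one of least dimension and call it $F$. It has $j\le P$ fixed coordinates. Since $Z$ misses the relative boundary of $F$, the set $Z\cap F$ is both open and closed in $Z\cap\operatorname{aff}F$, and so it contains a component of $Z\cap\operatorname{aff}F$. Distinct faces have disjoint relative interiors. Hence at most $B$ of the chosen faces have the same affine hull.

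Each fixed coordinate is a grid value in $[-\delta,2+\delta]$, of which there are at most $5/\delta$, and a face with $j$ fixed coordinates belongs to $2^j$ cubes. The number of cubes meeting $Z\cap[0,2]^K$ is therefore at most
\[
 \sum_{j=0}^P\binom Kj(10/\delta)^jB\le11^KB\,\delta^{-P}.
\]
Every $x$ as in the statement lies in $Q-[0,\delta]^K$ for one of these cubes $Q$, and each such set has volume $(2\delta)^K$.
\end{proof}

To count components we use a theorem of Basu, Pollack and Roy \cite{bpr}. Given $s$ polynomials of degree at most $D$ on $\R^n$, partition $\R^n$ according to whether each of them is negative, zero or positive. The theorem states that the parts have at most $\sum_{j\le n}\binom sj4^jD(2D-1)^{n-1}$ connected components in total. If $s\le Ku$ with $u\ge1$, then $\sum_{j\le n}\binom sj\le u^n(1+1/u)^s\le u^ne^K$, so this total is at most
\begin{equation}\label{bpr-bound}
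 e^K(8uD)^n.
\end{equation}

\begin{lemma}\label{polynomial-lemma}
Let $\sigma$ be piecewise polynomial with $q$ pieces and degree $r$, and let $\W$ have depth $L$ and $P(\W)\le P<K$. There is a $(P,B)$-thin set $Z\subset\R^K$ which meets $x+[0,\delta]^K$ whenever some $f\in\Upsilon^{\W}(\R^d)$ splits all of $x_1,\dots,x_K$. Here, for an absolute constant $C$,
\begin{equation}\label{B-bound}
 \log B\le CK\min\{P\log(2qr),\ L\log(qP)+L^2\log r\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $J_1,\dots,J_q$ be the intervals on which $\sigma$ is polynomial, and let $V=\sum_{\ell=1}^L w_\ell$ be the number of hidden neurons. The \emph{breakpoints} of a hidden neuron are the finite endpoints of these intervals, of which there are at most $q-1$. The output neuron has the single breakpoint $0$.

A \emph{pattern} $\pi$ assigns an index $\pi(\nu)\in\{1,\dots,q\}$ to each hidden neuron $\nu$. Let $g_{\nu,\pi}(\theta,x)$ be the input of a hidden or output neuron $\nu$ when every hidden neuron applies the polynomial piece assigned to it by $\pi$. This is a polynomial in $(\theta,x)$ of degree at most
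\[
 2r^L+r^{L-1}+\dots+1\le D:=(L+2)r^L,
\]
and it depends only on the part of $\pi$ in the layers before $\nu$. Write $\pi(\theta,x)$ for the pattern which the network actually uses at $x$. Induction over the layers gives
\begin{equation}\label{pattern}
 \pi(\theta,x)=\pi\quad\Longleftrightarrow\quad g_{\nu,\pi}(\theta,x)\in J_{\pi(\nu)}\ \text{ for every hidden neuron }\nu.
\end{equation}
Let $h_{\nu,\pi}(\theta)$ be the sum of the squares of the coefficients of the positive powers of $x$ in $g_{\nu,\pi}$. It has degree at most $2D$, and it vanishes exactly when $g_{\nu,\pi}(\theta,\cdot)$ is constant.

Call $z\in\R$ a \emph{transition point} of $\theta$ if, with $\pi=\pi(\theta,z)$, there is a hidden or output neuron $\nu$ such that $g_{\nu,\pi}(\theta,z)$ is a breakpoint of $\nu$ and $h_{\nu,\pi}(\theta)\ne0$. Each $\theta$ has finitely many transition points, since they are roots of finitely many nonconstant polynomials. Suppose that $z$ is not a transition point. Then each $g_{\nu,\pi}(\theta,\cdot)$ is either constant or avoids the breakpoints of $\nu$ near $z$. By \eqref{pattern} the pattern is constant near $z$, and it follows that $\sign f_\theta$ is constant near $z$ too. Consequently, if $f_\theta$ splits $x$, then $[x,x+\delta]$ contains a transition point.

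We let $Z$ be the projection onto $\R^K$ of
\[
 E=\{(\theta,z)\in\R^{P(\W)}\times\R^K:\ z_1,\dots,z_K\text{ are transition points of }\theta\}.
\]
We have just seen that $Z$ meets the required cubes. The set $E$ is semialgebraic and has finite fibers over $\theta$. Hence $\dim Z\le\dim E\le P$ (see \cite{bcr} for the dimension theory of semialgebraic sets), which gives the first property of thin sets.

Now fix some of the coordinates $z_i$. At most $2K$ variables remain, and it suffices to bound the number of components of the corresponding slice of $E$. Divide the slice according to the tuple $(\pi_1,\dots,\pi_K)$ of patterns $\pi_i=\pi(\theta,z_i)$. By \eqref{pattern}, membership in the part belonging to a given tuple is determined by the signs of the polynomials
\[
 g_{\nu,\pi_i}(\theta,z_i)-b\quad(b\text{ a breakpoint of }\nu),\qquad h_{\nu,\pi_i}(\theta).
\]
There are at most $K(qV+2)\le3qVK$ of them. By \eqref{bpr-bound}, each part has at most $e^K(48qVD)^{2K}$ components.

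It remains to count the tuples of patterns. There are at most $q^{KV}$. Alternatively, we can count them layer by layer, as in \cite{bmm}. Once all $K$ patterns are fixed on the layers before the $\ell$-th, their values on the $\ell$-th layer are determined by the signs of at most $qVK$ fixed polynomials of degree at most $D$. So at most $(e^K(8qVD)^{2K})^L$ tuples occur. We may thus take
\[
 B=e^K(48qVD)^{2K}\min\left\{q^{KV},\ e^{KL}(8qVD)^{2KL}\right\}.
\]
Since $V\le P$ and $L+2\le P$, this gives \eqref{B-bound}.
\end{proof}

The exponent $N^2$ in \cite{siegel} arises because the number of polynomial pieces is multiplied by the current degree in every layer, for a total factor of $r^{L(L+1)/2}$. Fixing the whole pattern first, in the manner of Goldberg and Jerrum \cite{gj}, lets us pay for the degree only once. The resulting bound is also logarithmic in $q$ and $r$, which will allow us to treat regular activation functions.

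For Pfaffian activation functions we use Khovanskii's theory \cite{khovanskii}, which Karpinski and Macintyre \cite{km} applied to the VC-dimension of sigmoidal networks. Suppose that $\Phi_1,\dots,\Phi_m$ are analytic on $\R^n$, and that every first partial derivative of $\Phi_j$ is a polynomial of degree at most $D$ in the coordinates and $\Phi_1,\dots,\Phi_j$. Then the common zero set of finitely many polynomials of degree at most $D$ in the coordinates and $\Phi_1,\dots,\Phi_m$ has at most
\begin{equation}\label{khovanskii-bound}
 2^{m^2+1}(4nD)^{n+m}
\end{equation}
connected components. This is a weakened form of Corollary 3.3 in \cite{gv}.

\begin{lemma}\label{pfaffian-lemma}
If $\sigma$ is Pfaffian, then the conclusion of Lemma \ref{polynomial-lemma} holds with $\log B\le CK^2P^2$ in place of \eqref{B-bound}, where $C$ depends only on $\sigma$.
\end{lemma}
\begin{proof}
Let $Z$ be the projection onto the $z$ coordinates of
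\[
 E=\{(\theta,z,u)\in\R^{P(\W)}\times\R^K\times\R^K:\ f_\theta(z_i)=0\text{ and }u_if_\theta'(z_i)=1\text{ for all }i\}.
\]
Suppose that $f$ splits $x_1,\dots,x_K$. By Sard's theorem there are arbitrarily small $\eta>0$ for which all zeros of $f+\eta$ are simple. For small $\eta$ the network $f+\eta$ has strictly opposite signs at $x_i$ and $x_i+\delta$ for every $i$. Hence $Z$ meets $x+[0,\delta]^K$. By the implicit function theorem, $E$ is locally the graph of a smooth function of $\theta$, so its projection onto any $P+1$ coordinates has measure zero.

Let $g_\nu(\theta,x)$ be the input of the neuron $\nu$. Consider the functions $\phi_k(g_\nu(\theta,z_i))$ for hidden $\nu$, $k\le s$ and $i\le K$, ordered first by layer and then by $k$. There are $m\le sKP$ of them. Each $g_\nu(\theta,z_i)$ is a polynomial of degree two in the coordinates and the functions from the preceding layer. By the chain rule, these functions satisfy the hypothesis of \eqref{khovanskii-bound}, with the degree increasing by at most an additive constant from one layer to the next. The equations defining $E$, and those fixing some of the $z_i$, likewise have degree at most $CL$. We apply \eqref{khovanskii-bound} with $n\le3K$ and $D\le CP$.
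\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $n=\lfloor N/2\rfloor$. Choose $x_1,\dots,x_n$ independently, with $x_i$ uniform on $[(i-1)/n,(i-1/2)/n]$. Give $x_i$ the label $1$ and $x_i+\delta$ the label $-1$. If $N$ is odd, add the point $-1$ with either label. For $c\ge2$, condition \eqref{delta-condition} gives $\delta\le N^{-2}\le1/(4n)$, so this dataset is $\delta$-separated.

Let $K=\lceil(1+\epsilon)P\rceil$, so that $P<K\le2P$. A function fits both labels of the $i$-th pair only if it splits $x_i$. Thus a function which splits fewer than $K$ of the $x_i$ fits at most $\lceil N/2\rceil+K-1$ labels, which is less than \eqref{label-bound}. It suffices to bound the probability that some network splits $K$ of the $x_i$.

Suppose first that $\sigma$ is piecewise polynomial or Pfaffian. There are at most $2^P$ architectures to consider, since their widths sum to less than $P$. For each of them, Lemma \ref{polynomial-lemma} or Lemma \ref{pfaffian-lemma} gives a thin set with $\log B\le CKH$. There are at most $N^K$ ways to choose $K$ of the points $x_i$, and the chosen points have a joint density bounded by $N^K$. By Lemma \ref{volume-lemma}, the probability in question is at most
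\begin{equation}
 2^PN^{2K}22^Ke^{CKH}\delta^{K-P}\le e^{C'P(H+\log N)}\delta^{\epsilon P}\le\delta^{\epsilon P/2}<1,
\end{equation}
provided that $c\ge2C'$ in \eqref{delta-condition}. This proves the first and third cases. The statement about depth in the first case follows in the same way from the second bound in \eqref{B-bound}.

Now let $\sigma$ be regular, and put $\eta=\frac12(2APR)^{-P}$. For $|t|\ge A\log(A/\eta)$, the function $\sigma$ is within $\eta$ of its asymptotes. Cut the remaining interval into $O(\log(1/\eta))$ intervals of length at most $1/(2A)$, in the interiors of which $\sigma$ is smooth. On each of them, the Taylor polynomial of degree $r$ at the midpoint has error at most $2^{-r-1}$. We obtain a piecewise polynomial $\tilde\sigma$, depending only on $\sigma$, $P$ and $R$, with
\[
 \sup_{\R}|\sigma-\tilde\sigma|\le\eta,\qquad q,r\le C\log(1/\eta),\qquad\text{and hence}\qquad\log(2qr)\le C\log(P\log R).
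\]
Let $f$ be a network with at most $P$ parameters, all in $[-R,R]$, and let $\tilde f$ be the network with the same parameters and activation function $\tilde\sigma$. Let $e_\ell$ be the largest difference between the inputs of corresponding neurons in the $\ell$-th layer. Since $\sigma$ is $A$-Lipschitz,
\begin{equation}\label{error-recursion}
 e_1=0,\qquad e_{\ell+1}\le PR(Ae_\ell+\eta),\qquad\text{so that}\qquad e_{\ell+1}\le\eta(2APR)^\ell.
\end{equation}
Hence $|f-\tilde f|\le1/2$, and $\tilde f$ fits every label which $f$ fits with margin. Both statements about regular $\sigma$ now follow from the first case applied to $\tilde\sigma$, because the constant in that case is absolute.
\end{proof}

\section{Proof of the Upper Bounds}\label{upper-section}
In this section $\sigma$ is as in Theorem \ref{upper}, and constants may depend on $\sigma$ and $d$. We write $\rho(t)=\max(0,t)$ for the ReLU. We will build networks from several kinds of neurons and then convert them into networks which use only $\sigma$. Conversions of this kind are well known \cite{ks,park,zlz}, but we need to keep track of the size of the weights.

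Say that $\sigma$ \emph{emulates} a function $g$ on $\R^k$ if there are a fixed architecture and a constant $C$ such that, for every $0<\eta<1/2$, some network with this architecture and with parameters bounded by $\eta^{-C}$ is within $\eta$ of $g$ on $[-1/\eta,1/\eta]^k$.

\begin{lemma}\label{emulation-lemma}
The function $\sigma$ emulates $\rho$, and it emulates the identity with a single neuron. If it is not piecewise linear, then it also emulates the product $(s,t)\mapsto st$.
\end{lemma}
\begin{proof}
All three functions are positively homogeneous. It therefore suffices to achieve error $O(h)$ on the unit cube with parameters $O(h^{-C})$ as $h\to0$. For the identity and the product we use
\[
 \frac{\sigma(b+ht)-\sigma(b)}{h\sigma'(b)}\qquad\text{and}\qquad
 \frac{\sigma(b+hs+ht)-\sigma(b+hs)-\sigma(b+ht)+\sigma(b)}{h^2\sigma''(b)},
\]
where in each case $b$ is a point near which $\sigma$ is smooth and at which the denominator is nonzero.

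We turn to $\rho$. If $\sigma$ is piecewise polynomial, choose a point $b$ where two different polynomials meet, and let $k\ge1$ be the lowest order of a derivative which jumps there. Then $\sigma^{(k-1)}$ is Lipschitz near $b$. So the difference quotient of $\sigma$ of order $k-1$ and step $h^2$ at $b+ht$ equals
\[
 \sigma^{(k-1)}(b+ht)+O(h^2)=\sigma^{(k-1)}(b)+h\,(\alpha t+\beta\rho(t))+O(h^2)
\]
with $\beta\ne0$. We solve for $\rho(t)$, emulating the term $\alpha t$ by one more neuron.

Otherwise $\sigma$ is regular and not piecewise linear. Write $\lambda_\pm(t)=a_\pm t+c_\pm$. If $a_+\ne a_-$, we use $h\sigma(t/h)=a_-t+(a_+-a_-)\rho(t)+O(h)$. If $a_+=a_-$, then $c_+\ne c_-$, and
\[
 \chi(t)=\frac{\sigma(t/h^2)-\lambda_-(t/h^2)}{c_+-c_-}
\]
is uniformly bounded and within $O(h)$ of the indicator of $t>0$ when $|t|\ge h$. Hence $t\chi(t)=\rho(t)+O(h)$. One layer computes $t$ and $\chi(t)$ up to $O(h)$, and a second layer multiplies them.
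\end{proof}

A \emph{mixed network} is one in which each hidden layer consists either entirely of $\rho$ neurons, or of identity neurons and $\sigma$ neurons.

\begin{lemma}\label{conversion-lemma}
Consider a mixed network of depth $L$ with $P$ parameters bounded by $M\ge2$. Suppose that on a set $X$ the inputs of all neurons are bounded by $M$, and the inputs of the $\sigma$ neurons are bounded by a constant. Then there is a network with activation function $\sigma$ and parameters bounded by $(PM)^{CL}$ which is within $1$ of it on $X$. Each layer of $\rho$ neurons is replaced by at most two layers, wider by at most a constant factor, and the other layers keep their widths.
\end{lemma}
\begin{proof}
Emulate every $\rho$ neuron and identity neuron with accuracy $\eta=(2\Lambda PM)^{-L}$, where $\Lambda\ge1$ is a Lipschitz constant for $\sigma$ within distance $1$ of its inputs. As in \eqref{error-recursion}, induction shows that the errors satisfy $e_{\ell+1}\le\eta(2\Lambda PM)^\ell\le1$, and in particular that all inputs stay in $[-1/\eta,1/\eta]$. Each affine map of the new network is a composition of at most three affine maps whose entries are bounded by $M$ or $\eta^{-C}$. This gives the bound on the parameters.
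\end{proof}

As in \cite{park,vardi}, each construction begins with a projection to one dimension. Choose $v$ uniformly from $[0,d^{-1/2}]^d$. Some coordinate of $x_i-x_j$ has size at least $\delta/\sqrt d$. Conditionally on the other coordinates of $v$, the number $v\cdot(x_i-x_j)$ is therefore uniform on an interval of length at least $\delta/d$. By a union bound, there is a $v$ for which the points $v\cdot x_i\in[-1,1]$ are $\delta/(dN^2)$-separated.

The constructions end by comparing a number $x$ with a list of candidates $u_1,\dots,u_k$ through the function
\begin{equation}\label{test}
 T_\Delta(x;u)=8\sum_{i=1}^k\rho\left(1-\frac{2|u_i-x|}\Delta\right)-2.
\end{equation}
This is at least $2$ if some $|u_i-x|\le\Delta/4$, and it equals $-2$ if all $|u_i-x|\ge\Delta/2$. Each term takes three neurons in one layer, since $\rho(1-|t|)=\rho(t+1)-2\rho(t)+\rho(t-1)$.

\begin{proof}[Proof of Theorem \ref{upper}(a)]
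After projecting, the datapoints form a $\Delta$-separated set $X\subset[-1,1]$ with $\Delta=\delta/(dN^2)$. By symmetry we may assume that at least half of the labels are $-1$. Let $X_+$ consist of $K$ of the points labeled $1$, or all of them if there are fewer. It suffices to find a network which is at least $1$ on $X_+$ and at most $-1$ on $X\setminus X_+$. We store $X_+$ in the matrix between two wide layers, as is done for labels in \cite{yun}, taking care to use only one entry per point.

Let $n=\max(n_0,\lceil K^{1/7}\rceil)$, where $n_0$ is a large constant. Divide $[-2,2)$ into $n^5$ consecutive half-open intervals $I_{j,k}$, possibly empty, indexed lexicographically by $j\le n^3$ and $k\le n^2$. We arrange that each contains at most $n^2$ points of $X_+$ and that the left endpoints $\tau_{j,k}$ are at distance at least $\Delta/2$ from $X$. List the points of $X_+\cap I_{j,k}$ as $t_{j,k,i}$ for $i\le n^2$, filling unused places with the number $3$.

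We describe a mixed network. The first layer is one identity neuron holding the projected point $x$, and later layers carry $x$ along. For $|s|\ge\Delta/2$, the indicator of $s>0$ equals $\rho(2s/\Delta+1)-\rho(2s/\Delta)$. Using this, the second layer compares $x$ with all $\tau_{j,1}$. Differences of the results give the indicators $\xi_j\in\{0,1\}$ of the first index of the interval containing $x$. The third layer carries the $\xi_j$ along and compares $x$ with $\sum_j\xi_j\tau_{j,k}$ for every $k$, which gives the indicators $\zeta_k$ of the second index. These two layers have $O(n^3)$ neurons each, all of type $\rho$. The fourth layer consists of $n^3+n^2+1$ identity neurons holding $\xi$, $\zeta$ and $x$.

Since $\sigma$ is continuous and not affine, there are points $b_0,b_1$ near which it is smooth and at which it has different slopes $\gamma_0\ne\gamma_1$. The fifth layer has an identity neuron for $x$ and, for each $k,i\le n^2$, a $\sigma$ neuron with input
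\[
 b_0+(b_1-b_0)\zeta_k+h\sum_jm_{j,k,i}\,\xi_j.
\]
Sum the outputs of these neurons over $k$, subtract $\sigma(b_1)+(n^2-1)\sigma(b_0)$, and divide by $h$. For $x\in X\cap I_{j,k}$ and small $h$, Taylor's theorem shows that the result is
\begin{equation}\label{readout}
 u_i=(\gamma_1-\gamma_0)m_{j,k,i}+\gamma_0\sum_{k'}m_{j,k',i}+O\left(hn^2\max|m|^2\right).
\end{equation}
For fixed $j$ and $i$, the main term applies to $(m_{j,k,i})_k$ a symmetric matrix with eigenvalues $\gamma_1-\gamma_0$ and $\gamma_1-\gamma_0+n^2\gamma_0$. These are bounded away from zero when $n\ge n_0$. So we can choose numbers $m_{j,k,i}=O(n)$ which make the main term equal to $t_{j,k,i}$ for all $j,k,i$. With $h=\Delta/(Cn^4)$ we obtain $|u_i-t_{j,k,i}|\le\Delta/4$.

The sixth layer evaluates $T_\Delta(x;u)$ with $3n^2$ neurons. The output is at least $2$ on $X_+$ and equals $-2$ on $X\setminus X_+$. We apply Lemma \ref{conversion-lemma} with $L=6$ and $M=(N/\delta)^C$. The resulting network has
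\[
 (n^3+n^2+1)(n^4+1)+O(n^6)=K+O(K^{6/7})
\]
parameters, as required.
\end{proof}

For the remaining parts we first increase the separation by folding the line, an idea used in \cite{park}. Let $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$. On $[0,1]$, the function $\psi(2^kt)$ is the $k$-fold composition of the tent map $2\rho(t)-4\rho(t-1/2)$, as in \cite{telgarsky}.

\begin{lemma}\label{folding-lemma}
Let $X\subset\R$ be a $\Delta$-separated set of $N$ points, let $m>0$, and put $\kappa=\min(1,m\Delta)$. There are $\alpha\in[0,m]$ and $\beta\in[0,1]$ such that, as $x$ ranges over $X$, the numbers $\psi(\alpha x+\beta)$ are $\kappa/(3N^2)$-separated and the numbers $\cos(\pi(\alpha x+\beta))$ are $2\kappa/(3N^4)$-separated.
\end{lemma}
\begin{proof}
Choose $\alpha$ and $\beta$ independently and uniformly. For $x\ne x'$ in $X$, write $t=\alpha x+\beta$ and $t'=\alpha x'+\beta$. The difference $t-t'$ is uniform on an interval of length $l\ge m\Delta$, so $\psi(t-t')<\eta$ has probability at most $\eta(1+2/l)\le3\eta/\kappa$. Given $\alpha$, the sum $t+t'$ is uniform over a full period of $\psi$. Hence each of the inequalities
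\[
 \psi(t-t')\ge\kappa/(3N^2),\qquad\psi(t+t')\ge N^{-2}
\]
fails with probability at most $N^{-2}$, and for some $\alpha,\beta$ both hold for all pairs. The first claim follows since $\psi(t)-\psi(t')\equiv\pm t\pm t'\pmod2$. The second follows from
\[
 |\cos\pi t-\cos\pi t'|=2\left|\sin\frac{\pi(t-t')}2\,\sin\frac{\pi(t+t')}2\right|\ge2\psi(t-t')\psi(t+t').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(b)]
Project the data and apply Lemma \ref{folding-lemma} with $m=dN^2/\delta$. The values $z=\psi(\alpha x+\beta)\in[0,1]$ are $\Delta$-separated with $\Delta=1/(3N^2)$. Put $J=\lceil\log_2(m+1)\rceil+1\ge2$. Then $t=1/2+2^{-J}(\alpha x+\beta)$ lies in $[0,1]$ and $z=\psi(2^Jt)$. So $z$ is computed by $J=O(\log(N/\delta))$ layers of width two.

The rest is a version of the construction in \cite{vardi}. We may assume that some label is $1$. Let $k=\lceil\sqrt{N/\log N}\rceil$ and $p=\lceil\log_2(8/\Delta)\rceil$. Divide the sorted values $z$ into $\lceil N/k\rceil$ consecutive groups of size at most $k$. For each group, list its values with label $1$ as $t_0,\dots,t_{k-1}$, filling unused places with any value whose label is $1$. Let $\omega\in[0,1)$ be the number whose binary expansion is the concatenation of the first $p$ digits of each of $t_0/2,\dots,t_{k-1}/2$. Then
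\[
 |\psi(2^{ip+1}\omega)-t_i|\le2^{1-p}\le\Delta/4.
\]
One layer of $O(N/k)$ neurons computes from $z$ the number $\omega$ of its group, by comparisons as in part (a). A further $O(kp)$ layers of bounded width iterate the tent map on $\omega$, carry $z$ along, and accumulate the sum in $T_\Delta(z;u)$ for the candidates $u_i=\psi(2^{ip+1}\omega)$.

This ReLU network satisfies $y_if(x_i)\ge2$ for all $i$. It has $O(J+N/k+kp)=O(\sqrt{N\log N}+\log(1/\delta))$ parameters. Its parameters and the inputs of its neurons are bounded by $N^C$, so Lemma \ref{conversion-lemma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(c)]
For $t\le0$ we have $\sigma_*(t)=e^t(1+2\cos t+O(e^t))$. If $k$ is an integer and $|t|\le2\pi k$, it follows that
\[
 e^{(4k+1)\pi}\,\sigma_*(t-2\pi k)\,\sigma_*(-t-2\pi k-\pi)=-1-2\cos2t+O(e^{|t|-2\pi k}).
\]
We emulate the product by Lemma \ref{emulation-lemma}. Thus, for $m\ge1$, $\alpha\in[0,m]$, $\beta\in[0,1]$ and $0<\eta<1/2$, a network of fixed size with parameters bounded by $(e^m/\eta)^{O(1)}$ computes $\cos(\pi(\alpha x+\beta))$ on $[-2,2]$ with error at most $\eta$.

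Take $m=\sqrt{\log R}$, which is at least $9N^8$ if the constant $C$ in the theorem is large. Put $\Delta_0=\delta/(3dN^4)$ and $\eta=\Delta_0/(6N^4)$. The projected data are $\Delta_0$-separated. Suppose that the current images of the data lie in $[-2,2]$ and are $\Delta$-separated with $\Delta\ge\Delta_0$. Choose $\alpha,\beta$ for these images by Lemma \ref{folding-lemma}, and apply the network above. The new images lie in $[-2,2]$, and their separation is at least
\[
 \frac{2\min(1,m\Delta)}{3N^4}-2\eta\ge\frac{\min(1,m\Delta)}{3N^4}\ge\min\left(\frac1{3N^4},\sqrt m\,\Delta\right).
\]
After $\lceil2\log(1/\Delta_0)/\log m\rceil=O(1+\log(1/\delta)/\log\log R)$ such steps, the separation is at least $1/(3N^4)$. We halve the images and apply part (b), which takes $O(\sqrt{N\log N})$ more parameters. All parameters of the composed network are bounded by $\exp(O(m+N^2+\log(1/\delta)))$. This is at most $R$ when the constant $C$ in the theorem is large enough.
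\end{proof}

\end{document}
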